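\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LT}{\mathcal{L}_{\mathrm{T}}}
\newcommand{\LV}{\mathcal{L}_{\mathrm{V}}}
\newcommand{\fV}{f_{\mathrm{V}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Err}{\mathrm{Err}}

\title{\bf The Horizon Is the Budget: Minimax Limits of Online Data Mixing without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

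\begin{document}
\maketitle

\begin{abstract}
\noindent Online data mixing adjusts domain weights during a run of $N$ gradient steps, guided by a lookahead of $T$ steps. For strongly convex losses and one particular algorithm, Das et al.\ found that $T=\Theta(\log N)$ optimizes the convergence bound. We determine what \emph{any} algorithm can achieve with horizon $T$ once strong convexity is dropped. We consider smooth convex domains for which some unknown static mixture reaches validation error $\mathcal{O}(1/N)$. Already with two domains, the minimax error is $\Theta(1/T)$ whenever $\log^4N\le T\le N$. The lower bound allows randomization, unlimited computation, and access to all derivatives of all losses within the horizon. The optimal horizon is therefore $\Theta(N)$. If the good mixture is known to be one of the $m$ domains, the minimax error is $\Theta(1/(T+N^{1/m}))$ for fixed $m$, and $m-1$ weight updates attain it. For methods driven by the validation loss, including exact hypergradient methods, this rate cannot be improved even when the validation loss equals one of the training losses.
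\end{abstract}

\section{Introduction}
The proportions in which a model sees its training domains strongly affect its quality. They can be chosen in advance from separate runs \cite{doremi,regmix}, or online, by asking which domains would lower a validation loss over the next few steps \cite{ren,doge}. The online approach needs only one run, but it judges a choice by its effect over a \emph{lookahead horizon} $T$ that is much shorter than the training budget $N$.

Das, Patel, Razaviyayn and Mirrokni \cite{das} asked how large $T$ should be. They analyzed mirror descent with unrolled hypergradients, assuming strongly convex domain losses and a convex outer objective. Their upper bound is smallest at $T=\Theta(\log N)$ with full gradients, and at $T=\Theta(\sqrt{N\log N})$ with stochastic gradients.

This leaves two questions. The first is whether a long horizon is needed by the problem or only by that algorithm. Their example against $T=1$ starts at a distance that grows with $N$, and a horizon logarithmic in this distance repairs it. The second is what happens without strong convexity. They leave this open, and identify non-uniqueness of the trained model as the obstacle. The question matters because under strong convexity a model forgets a bad early mixture at a geometric rate. An overparameterized model has no such guarantee.

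We answer both questions for smooth convex losses. The mechanism we find is that \emph{mistakes compound}. While a run tests one mixture, it drifts along directions that the next mixture must undo. The next test therefore takes longer, and causes more drift. We prove that no algorithm with a short horizon avoids this.

\medskip\noindent Our \textbf{contributions} are the following.

\smallskip\noindent\underline{The Optimal Horizon Is Linear}: For every number of domains $m\ge2$ and every $\log^4N\le T\le N$, the best worst-case error at horizon $T$ is $\Theta(1/T)$, although a static mixture attains $\mathcal{O}(1/N)$ (Theorem~\ref{thm:main}). In the worst case, training beyond the horizon gains only a constant factor.

\smallskip\noindent\underline{The Exact Rate When One Domain Suffices}: If the good mixture is a single unknown domain, the minimax error is $\Theta(1/(T+N^{1/m}))$ for fixed $m$ (Theorem~\ref{thm:vertex}). Below the threshold $T=N^{1/m}$, a schedule that is fixed in advance and switches $m-1$ times is optimal.

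\smallskip\noindent\underline{Validation Feedback Is Not Enough}: The same rate binds all validation-driven methods when the validation loss \emph{is} one of the domains (Theorem~\ref{thm:val}). On these instances, a rule that only watches the distance from initialization achieves $\mathcal{O}(m^3/N)$ (Proposition~\ref{prop:point}).

\section{Related Work}
\textbf{Online Data Mixing.} Gradient-based reweighting is used in \cite{ren,doge,pike}. The closest work to ours is \cite{das}, from which we take the question and the training model. Wang et al.\ \cite{tandem} analyze a penalty method under a Polyak--\L{}ojasiewicz condition. Ivanova and Ablin \cite{ivanova} show that warm-started reweighting can produce overly sparse weights. These results concern particular algorithms. We know of no earlier lower bound for all mixing algorithms with a given horizon.

\smallskip\noindent\textbf{Short Horizons and Non-Unique Solutions.} Wu et al.\ \cite{wu} identified short-horizon bias in learning-rate tuning, where it is caused by gradient noise. Our instances have no noise. Shaban et al.\ \cite{shaban} bound truncation error under local strong convexity, and Yang et al.\ \cite{yang} study the long-term effects of myopic data selection. The path dependence of bilevel methods with many inner solutions is examined in \cite{vicol,arbel}.

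\smallskip\noindent\textbf{Sources of Our Techniques.} Trying candidates in a fixed order, and abandoning one when a monitored norm grows, is a classical idea in switching adaptive control \cite{martensson,fu}. Exploration without resets is known to be exponentially costly in black-box control \cite{chenhazan}. There the cause is instability, whereas every update map in this paper is nonexpansive. Geometric switching times appear in batched bandits \cite{perchet}. Hiding a piece of a function below a maximum, and fixing the instance in response to the algorithm, go back to Nemirovski and Yudin \cite{ny}. We use the smoothed maximum of \cite{nesterov,martins}.

\section{Notation and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. The probability simplex in $\mathbb{R}^m$ is $\bm{\Delta}^m$, and $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. If $f$ is convex and $L$-smooth and $\bt^+=\bt-\frac1L\nabla f(\bt)$, then convexity and the descent lemma give, for every $\bm v$,
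\begin{equation}\label{eq:gd}
\|\bt^+-\bm v\|^2\le\|\bt-\bm v\|^2-\tfrac2L\big(f(\bt^+)-f(\bm v)\big).
\end{equation}

\section{Problem Formulation}
There are $m$ domain losses $\ell_1,\dots,\ell_m$ and a validation loss $\LV$, normalized to have minimum zero. A \emph{run} consists of $N$ steps
\begin{equation}\label{eq:run}
\bt_{t+1}=\bt_t-\tfrac1L\nabla_{\bt}\LT(\bt_t,\bw_t),\qquad \LT(\bt,\bw):=\sum_{i=1}^m w^{(i)}\ell_i(\bt),\qquad \bw_t\in\bm{\Delta}^m .
\end{equation}
We score the run itself, so no minimizer of $\LT(\cdot,\bw)$ has to be singled out:
\[
\Err:=\min_{0\le t\le N}\LV(\bt_t).
\]
Our upper bounds thus refer to the best checkpoint. Our lower bounds apply to every checkpoint, including the last.

Call a point \emph{reachable at time $t$} if at most $T$ steps of \eqref{eq:run}, with arbitrary weights, lead to it from $\bt_t$.

\begin{definition}[\textbf{Mixers}]\label{def:mixer}
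A \emph{horizon-$T$ mixer} is any rule that chooses $\bw_t$ after observing the germs of $\ell_1,\dots,\ell_m,\LV$ at all points reachable at times $0,\dots,t$. That is, it sees these functions in an arbitrarily small neighborhood of each such point. It may be randomized, has unlimited computation, and knows the problem constants. A mixer is \emph{validation-driven} if at time $t$ it observes only the maps $(\bw_t,\dots,\bw_{t+s-1})\mapsto\LV(\bt_{t+s})$ for $0\le s\le T$, and remembers the earlier ones.
\end{definition}

Algorithm~1 of \cite{das} is validation-driven for every outer step size. Its update uses only differences between hypergradient coordinates, and these are derivatives of such a map along the simplex. Exact minimization of the unrolled validation loss is also validation-driven. General mixers may additionally use training losses, gradient conflicts, local Hessians and the parameters themselves. A mixer cannot discard a long stretch of training, since that would be a long lookahead.

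\smallskip\noindent\textbf{The question.} Suppose that some static mixture achieves error $\mathcal{O}(1/N)$. What error can a horizon-$T$ mixer guarantee? Table~\ref{tab} gives the answer.

\begin{table}[h]
\centering\small
\caption{Minimax error for fixed $m\ge2$. In every row a static mixture attains $\mathcal{O}(1/N)$.}\label{tab}
\smallskip
\begin{tabular}{llc}
\toprule
Good mixture & Mixers & Minimax error\\
\midrule
Anywhere in $\bm{\Delta}^m$, with $T\ge\log^4N$ (Thm.~\ref{thm:main}) & all & $\Theta(1/T)$\\
One domain (Thm.~\ref{thm:vertex}) & all & $\Theta\big(1/(T+N^{1/m})\big)$\\
One domain, equal to $\LV$ (Thm.~\ref{thm:val}) & validation-driven & $\Theta\big(1/(T+N^{1/m})\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivating Example and Initial Insights}\label{sec:example}
This section is informal and ignores smoothing. Fix $n\gg T$. Take four parameters $(u,x,y_1,y_2)$, starting at $(2,6,0,0)$, and the losses
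\[
\ell_1=\tfrac1n\max\{1,c_1,x,y_2\}+16(7-y_1)_+,\qquad
\ell_2=\tfrac1n\max\{1,c_2,x,y_1\}+16(7-y_2)_+,
\]
with $\LV=\frac1n(u-1)_+$. For the good domain $c_i=u$, and for the other domain $c_i$ is the constant $2$. Scale the parameters so that the maximum lowers $u$ or $x$ at speed $1/n$, and lowers $y_1$ or $y_2$ at speed $1/n^2$. The second term of $\ell_i$ then raises $y_i$ at speed $16/n$.

Training on the good domain lowers $x$ and then $u$, and brings $\LV$ to zero in $\mathcal{O}(n)$ steps. However, nothing identifies the good domain until its maximum has dropped to about $2$. Suppose that a mixer tries domain 1, and that this is wrong. Finding out takes $\Theta(n)$ steps, during which $y_1$ rises to $7$. Domain 2 must now lower $y_1$ before it can touch $u$, and this takes $\Theta(n^2)$ steps. Hedging between the domains raises both $y_1$ and $y_2$. So the error stays at $1/n$ until $N\approx n^2$.

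Two candidates thus turn the rate $1/N$ into $1/\sqrt N$. Each further candidate will cost another multiplicative factor in time.

\section{Main Results: The Horizon Is the Budget}

\subsection{Assumptions}
\begin{assumption}[\textbf{Losses}]\label{a1}
Each $\ell_i$ is convex, $L$-smooth and bounded below. The validation loss is continuous, with minimum zero.
\end{assumption}

\begin{assumption}[\textbf{A good mixture exists}]\label{a2}
There are a mixture $\bw^*\in\bm{\Delta}^m$ and a closed convex set $\cS$, with Euclidean projection $\Pi$, such that
\begin{enumerate}
\item[(a)] $\|\bt_0-\Pi\bt_0\|\le R$;
\item[(b)] $\ell_i(\bt)-\inf\ell_i\le LR^2$ for all $\bt\in\cS$ and $i\in[m]$;
\item[(c)] $\LV(\bt)\le\LT(\bt,\bw^*)-\LT(\Pi\bt,\bw^*)$ for all $\bt$.
\end{enumerate}
\end{assumption}

The mixer knows neither $\bw^*$ nor $\cS$. By (c), the models in $\cS$ are optimal for validation, and progress toward them on the good mixture transfers to $\LV$. Condition (b) limits how strongly any domain disagrees with these models.

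For example, let $\LV$ be at most the excess loss of some mixture, and let $\cS$ consist of one minimizer $\bt^*$ of that mixture. Then (c) holds. Conditions (a) and (b) hold if $\bt_0$ and a minimizer of each domain lie within distance $R$ of $\bt^*$. Larger sets $\cS$ allow the good mixture to also train parameters that do not affect validation.

Under these assumptions, the static mixture $\bw^*$ satisfies
\begin{equation}\label{eq:static}
\Err\le\frac{3LR^2}{2N}
\end{equation}
by Lemma~\ref{lem:up}. From now on, an \emph{instance} satisfies both assumptions, and $m\ge2$, $N\ge2$, $1\le T\le N$. In all our hard instances, $\LV$ is also convex and $L$-smooth.

\subsection{The Minimax Error at Horizon $T$}
\begin{theorem}[\textbf{Main result}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Some horizon-$T$ mixer, which never changes its initial weights, has $\Err\le 3LR^2/(2T)$ on every instance.
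\item[(ii)] For every horizon-$T$ mixer there is an instance, in dimension $\mathcal{O}(\log^2N)$, on which with probability at least $1/2$,
\[
\Err\ \ge\ \frac{LR^2}{301\,\big(T+64\lceil\log_2N\rceil^4\big)} .
\]
\end{enumerate}
In particular, the minimax expected error is $\Theta(LR^2/T)$ for $\log^4N\le T\le N$, with absolute constants.
\end{theorem}

\begin{remark}
Matching the rate \eqref{eq:static} requires $T=\Omega(N)$. The transition is abrupt. Error $\varepsilon LR^2$ takes $\mathcal{O}(1/\varepsilon)$ steps if $T\ge3/(2\varepsilon)$. It takes $\exp(\Omega(\varepsilon^{-1/4}))$ steps if $T\le c/\varepsilon$, for a small absolute constant $c$ and small $\varepsilon$.
\end{remark}

\begin{remark}\label{rem:ball}
Part (ii) remains true if the mixer is also given all the losses on the entire ball of radius $R/25$ around each iterate.
\end{remark}

\subsection{When One Domain Suffices}
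If $\bw^*$ is known to be a vertex of the simplex, a budget beyond the horizon has some value. Algorithm~\ref{alg} gives each domain enough time to undo the effect of all the earlier ones.

\begin{algorithm}[h]
\caption{Data Mixing with at Most $m-1$ Weight Updates}\label{alg}
\begin{algorithmic}[1]
\IF{$4T\ge N^{1/m}$}
\STATE Unroll each domain for $T$ steps from $\bt_0$. Train on the one with the best checkpoint.
\ELSE
\STATE Set $q=\lfloor N^{1/m}\rfloor$, $s_0=0$, and $s_i=q^i$ for $i\in[m]$.
\STATE Train on domain $i$ at steps $s_{i-1}\le t<s_i$, and on domain $m$ thereafter.
\ENDIF
\STATE \textbf{Return} the checkpoint with the smallest validation loss.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{One good domain}]\label{thm:vertex}
Consider the instances in which $\bw^*$ is a vertex of $\bm{\Delta}^m$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} has $\Err\le 8LR^2/(T+N^{1/m})$ on each of them.
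\item[(ii)] For every horizon-$T$ mixer, there is one on which $\Err\ge LR^2/\big(160(T+m^2N^{1/m})\big)$ with probability at least $1/m$.
\end{enumerate}
\end{theorem}

In the hard instances for these two theorems, the validation loss stays constant until the good mixture has made substantial progress. The next result shows that the rate persists when the validation loss responds to training from the first step.

\begin{theorem}[\textbf{Validation loss contained in a domain}]\label{thm:val}
In each of the following cases there is an instance, with $\bw^*$ the vertex of some domain $i$, on which
\[
\Err\ge\frac{LR^2}{512\,m^3\,(T+N^{1/m})} .
\]
\begin{enumerate}
\item[(a)] The mixer is deterministic and validation-driven. Here $\ell_i=\LV$, and $\cS$ is a single point.
\item[(b)] The mixer is any deterministic horizon-$T$ mixer. Here $\ell_i$ is the sum of $\LV$ and a function of parameters on which $\LV$ does not depend.
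\end{enumerate}
For randomized mixers, the same bounds hold with probability at least $1/m!$.
\end{theorem}

\noindent\textbf{Tightness.} Algorithm~\ref{alg} is validation-driven, so Theorems~\ref{thm:vertex} and~\ref{thm:val} are tight in $N$ and $T$ for every fixed $m$. Case (a) is the situation of the motivating example in \cite{das}. With $m=\lceil\log_2N\rceil$ domains, it shows that their Algorithm~1 can have error $\Omega(LR^2/(T\log^3N))$, however its outer step size is tuned.

\subsection{The Role of Non-Uniqueness}
When $\cS$ is a single point, harmful drift can be detected from the parameters, and no lookahead is needed for a polynomial rate.

\begin{proposition}\label{prop:point}
Let $\cS$ be a single point. Take a list of $M\le N$ mixtures, one of which is coordinatewise at least $(1-\delta)\bw^*$, where $0\le\delta\le1/2$. Use each in turn for $\lfloor N/M\rfloor$ steps. Move on early if $\|\bt_t-\bt_0\|$ exceeds its value at the last switch by more than $2R$. Spend any remaining steps arbitrarily. Then
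\[
\Err\le LR^2\max\{4\delta,\ 144M^3/N\}.
\]
This gives $\mathcal{O}(m^3LR^2/N)$ if $\bw^*$ is a vertex, and $\mathcal{O}(LR^2N^{-1/(3m-2)})$ for any $\bw^*$ and fixed $m$.
\end{proposition}

So the restriction to validation-driven mixers in Theorem~\ref{thm:val}(a) is necessary. Likewise, Theorem~\ref{thm:main}(ii) needs $\cS$ to contain more than one point. Non-uniqueness changes the achievable rate, and is not only an obstacle to the analysis.

\subsection{Proof Sketch: Why Mistakes Compound}
\paragraph{Many domains.} We extend the example of Section~\ref{sec:example} to $M$ domains. Each domain raises private coordinates at several geometrically spaced speeds, and slowly lowers those of the other domains. A domain reveals whether it is good only when all the other domains' coordinates are low. Some domain is always being trained, so at each speed for which enough time has passed, some coordinate is high. When a domain is revealed, this coordinate must be its own. It has to be lowered before any other domain is revealed. Each test therefore takes a constant factor longer than the time scale of the previous one, whatever weights are used.

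\paragraph{Two domains.} One extra parameter lets two convex domains simulate $M$. The mixture weight steers this parameter, which selects the simulated domain. With $M\approx2\log_2N$, at most half of the candidates can be tested in $N$ steps.

\paragraph{A responsive validation loss.} For Theorem~\ref{thm:val}, all domains initially lower $\LV$ in exactly the same way. Whichever domain the mixer uses most turns out to have raised a slow coordinate, hidden just below the current validation loss. This argument is repeated $m-1$ times.

\section{Conclusion}
Without strong convexity, the worst-case error of online data mixing is governed by the lookahead horizon. Extra weight updates and extra computation within the horizon do not compensate for a short one. This gives an algorithm-independent form of the ``less is more'' principle of \cite{das}: the minimax rates are attained with few weight updates, and matching the static rate requires a horizon proportional to the run.

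These are worst-case results for constant-step gradient descent, and we have not tested how often the mechanism occurs in practice. Rollbacks and weight decay are outside the model and may avoid it. The mixer in Theorem~\ref{thm:main}(i) searches the whole simplex, so that bound concerns information and not running time. The exact rate for $T<\log^4N$, the sharp dependence on $m$, and the rates with stochastic gradients remain open.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of the Upper Bounds}
Write $d_t=\|\bt_t-\Pi\bt_t\|$. All three proofs use Lemma~\ref{lem:up} below.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
At time $0$, choose the static mixture whose best checkpoint among steps $1,\dots,T$ has the smallest validation loss. It exists by continuity and compactness. It does at least as well as $\bw^*$, to which Lemma~\ref{lem:up} applies with $s=0$ and $n=T$.
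\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}(i)]
If $4T\ge N^{1/m}$, the preceding argument gives $\Err\le3LR^2/(2T)\le 8LR^2/(T+N^{1/m})$. Otherwise $N^{1/m}>4$, so $q-1\ge N^{1/m}/2$. If domain $i$ is the good one, Lemma~\ref{lem:up} gives
\[
\frac{\Err}{LR^2}\le\frac{s_{i-1}+3/2}{s_i-s_{i-1}}\le\frac{2}{q-1}\le\frac4{N^{1/m}}\le\frac{5}{T+N^{1/m}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Let $\cS=\{\bt^*\}$ and $r_t=\|\bt_t-\bt_0\|$, so that $|r_t-d_t|\le R$. Consider a segment that starts at time $s$. Before its last step, $r_t\le r_s+2R$. By Lemma~\ref{lem:up}, one step increases $d_t$ by at most $2R$. Hence the segment ends with $r_t\le r_s+6R$, and every segment starts with $d_s\le6MR$.

Suppose that $\Err>4\delta LR^2$. The list contains $\bw=(1-\delta)\bw^*+\delta\bw'$ for some $\bw'\in\bm{\Delta}^m$. By Assumption~\ref{a2}(b) and (c), every iterate satisfies
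\[
\LT(\bt_t,\bw)-\LT(\bt^*,\bw)\ge(1-\delta)\LV(\bt_t)-\delta LR^2\ge\LV(\bt_t)/4 .
\]
By \eqref{eq:gd}, $d_{t+1}^2\le d_t^2-\LV(\bt_{t+1})/(2L)$ while $\bw$ is in use. Thus $r_t\le d_s+R\le r_s+2R$, and this segment is never cut short. Summing over it gives
\[
\Err\le\frac{2L(6MR)^2}{\lfloor N/M\rfloor}\le\frac{144M^3LR^2}{N}.
\]

If $\bw^*$ is a vertex, list the vertices and take $\delta=0$. In general, list the at most $(n+1)^{m-1}$ mixtures with denominator $n\ge2m$. Rounding $(n-m)\bw^*$ up shows that $\delta=m/n$ is admissible. Take $n$ of order $N^{1/(3m-2)}$.
\end{proof}

\begin{lemma}\label{lem:up}
Every run satisfies $d_{t+1}^2\le d_t^2+2R^2$. If $\bw_t=\bw^*$ for $s\le t<s+n$, then
\[
\min_{s<t\le s+n}\LV(\bt_t)\le LR^2\,\frac{s+3/2}{n}.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:gd} to $f=\LT(\cdot,\bw_t)$ and $\bm v=\Pi\bt_t$:
\begin{equation}\label{eq:dist}
d_{t+1}^2\le d_t^2+\tfrac2L\big(f(\Pi\bt_t)-f(\bt_{t+1})\big).
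\end{equation}
Assumption~\ref{a2}(b) gives $f(\Pi\bt_t)-\inf f\le LR^2$. This proves the first claim, and so $d_s^2\le(2s+1)R^2$.

Now let $f=\LT(\cdot,\bw^*)$, and extend the segment by one auxiliary step with $\bw^*$. Sum \eqref{eq:dist} over $s\le t\le s+n$, using $f(\Pi\bt_t)\le f(\bt_t)-\LV(\bt_t)$ for $t>s$. The sum telescopes to
\[
\sum_{t=s+1}^{s+n}\LV(\bt_t)\le\tfrac L2d_s^2+f(\Pi\bt_s)-f(\bt_{s+n+1})\le LR^2(s+3/2).\qedhere
\]
\end{proof}

\section{Tools for the Lower Bounds}\label{app:tools}
\textbf{A smooth maximum.} For a list $\bm v=(v_1,\dots,v_r)$, put $v_0=1$ and define
\[
H(\bm v):=\max_{\bm p\in\bm{\Delta}^{r+1}}\Big\{\sum_{i=0}^rp_iv_i+\tfrac12\big(1-\|\bm p\|^2\big)\Big\}-1 .
\]
Call an entry \emph{negligible} if it is at most $\max_{0\le i\le r}v_i-1$.

\begin{fact}\label{fact}
\leavevmode
\begin{enumerate}
\item $H$ is convex and $1$-smooth, and $0\le H(\bm v)\le\max_{0\le i\le r}v_i$. Its partial derivatives are nonnegative and sum to at most $1$.
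\item Deleting entries cannot increase $H$. Negligible entries have zero partial derivative, and deleting them leaves $H$ unchanged.
\item $H(\bm v)=0$ if all entries are at most $0$. For a scalar $s\ge2$, $H(s)=s-1$ and $H'(s)=1$.
\end{enumerate}
\end{fact}
\begin{proof}
The maximizer $\bm p$ is the projection of $(v_0,\dots,v_r)$ onto the simplex. It is $1$-Lipschitz in $\bm v$, and its last $r$ coordinates form the gradient of $H$. It has the form $p_i=(v_i-\tau)_+$, and $p_i\le1$ forces $\tau\ge\max_iv_i-1$. So $\bm p$ vanishes on negligible entries. Deleting an entry amounts to imposing $p_i=0$. All claims follow from these observations.
\end{proof}

\noindent\textbf{Scaling.} We describe instances through functions $f_i\ge0$ and $\fV$ of coordinates $\bx$, where each coordinate $c$ has a \emph{mass} $\nu_c\ge1$. Given $B>0$, set
\[
\epsilon=LR^2/B,\qquad\theta^{(c)}=\sqrt{\epsilon\nu_c/L}\;\xi^{(c)},\qquad\ell_i=\epsilon f_i,\qquad\LV=\epsilon\fV .
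\]
Then a step of \eqref{eq:run} changes coordinate $c$ by $-\nu_c^{-1}\sum_iw^{(i)}\partial_cf_i$. Let $\|\bx\|_\nu^2=\sum_c\nu_c(\xi^{(c)})^2$. Assumptions~\ref{a1} and~\ref{a2} hold provided that:
\begin{itemize}
\item each $f_i$ is convex and $1$-smooth with respect to $\|\cdot\|_\nu$;
\item the squared $\|\cdot\|_\nu$-distance from the starting point to $\cS$ is at most $B$;
\item $f_i\le B$ on $\cS$;
\item condition (c) holds for the $f_i$ and $\fV$.
\end{itemize}
The set $\cS$ will always be a box, so $\Pi$ clips each coordinate separately.

\section{Proofs of Theorems~\ref{thm:vertex}(ii) and~\ref{thm:main}(ii)}

\subsection{The Construction}\label{app:constr}
Fix integers $M,q\ge2$, $1\le k<M$ and $n>T$ with $nq^k\ge N$, and let $\rho=8Mq$. The coordinates $u$ and $x$ have mass $n$, and start at $2$ and $6$. For $a\in[M]$ and $j\in[k]$, the coordinate $y_{a,j}$ has mass $nq^j$ and starts at $0$. Define
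\[
f_a=H\big(c_a,\ x,\ (y_{b,j})_{b\ne a,\,j\in[k]}\big)+\rho\sum_{j=1}^kH(8-y_{a,j}),\qquad\fV=H(u).
\]
In \emph{system $a^*$}, where $a^*\in[M]$, we set $c_{a^*}=u$ and $c_a=2$ for $a\ne a^*$. In the \emph{null system}, $c_a=2$ for all $a$.

For system $a^*$, let $\cS$ be the box in which each $y_{a^*,j}\in[0,8]$ and all other coordinates vanish. We record four properties.

\begin{enumerate}
\item[(P1)] \emph{With respect to $\|\cdot\|_\nu$, each $f_a$ is convex and $(8M/n)$-smooth, and its squared Lipschitz constant is at most $(1+128M^2q)/n$.} The summands of $f_a$ use disjoint coordinates. Their smoothness constants are at most $1/n$ and $\rho/(nq)=8M/n$. The squared dual norm of the gradient is at most $1/n+\rho^2\sum_j(nq^j)^{-1}\le1/n+2\rho^2/(nq)$.
\item[(P2)] \emph{The squared distance from the starting point to $\cS$ is $40n$.}
\item[(P3)] \emph{On $\cS$, we have $0\le f_a\le8+7\rho k\le58Mqk$.}
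\item[(P4)] \emph{For all $\bx$, $f_{a^*}(\bx)-f_{a^*}(\Pi\bx)\ge\fV(\bx)$.} The first summand of $f_{a^*}$ is at least $H(u)$ at $\bx$, and is zero at $\Pi\bx$. Clipping $y$ to $[0,8]$ does not increase $H(8-y)$.
\end{enumerate}

In a run of the null system, call $a$ \emph{open at time $t$} if $x\le4$ and $y_{b,j}\le4$ for all $b\ne a$ and all $j$. Lemma~\ref{lem:open} below shows that, for any sequence of weights, at most $k$ indices are ever open up to time $N$.

\subsection{Proof of Theorem~\ref{thm:vertex}(ii)}\label{app:vertex}
Take $M=m$, $k=m-1$, $q=\lceil N^{1/m}\rceil$, $n=T+2m^2q$ and $B=40n$. Then $nq^k\ge q^m\ge N$, $8M\le n$ and $58Mqk\le B$. By (P1)--(P4), each system $a^*$ is an instance whose good mixture is the vertex $a^*$.

Run the mixer on the null system, letting it act arbitrarily if its observations match no instance. By Lemma~\ref{lem:open} and averaging, there is a fixed $a^*$ that is never open, with probability at least $1-k/M$. Fix random bits for which this happens.

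At every time $t\le N$, one of $x$ and $(y_{b,j})_{b\ne a^*}$ exceeds $4$. By Fact~\ref{fact}, a step lowers any coordinate by at most $1/n$. As $T<n$, this coordinate exceeds $3$ at every point reachable at time $t$. Also $u=2$ there, because no null loss depends on $u$. So the entry $c_{a^*}$ is negligible in a neighborhood of the point, whether it equals $u$ or $2$.

The null system and system $a^*$ therefore coincide near every reachable point. By induction on the steps, they have the same reachable points and give the same observations, so the mixer produces the same run on both. Along this run $\fV=H(2)=1$. Hence, on system $a^*$,
\[
\Err=\epsilon=\frac{LR^2}{40n}\ge\frac{LR^2}{160(T+m^2N^{1/m})}
\]
with probability at least $1-k/M=1/m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and Remark~\ref{rem:ball}}
It suffices to treat $m=2$, since domains can be duplicated. Take
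\[
q=2,\quad k=\lceil\log_2N\rceil,\quad M=2k,\quad n=T+4M^4,\quad\beta=58Mqk=58M^2,\quad B=301n .
\]
Add a coordinate $z$ of mass $18\beta$, starting at $0$. Let $\Lambda_a(z)=6az-3a^2=3z^2-3(z-a)^2$. For $\bm p\in\mathbb{R}^M$, write $\bar p=\sum_aa\,p_a$. Define
\begin{equation}\label{eq:G}
G(\bx,z)=\max_{\bm p\in\bm{\Delta}^M}\Big\{\sum_ap_a\big(f_a(\bx)+\beta\Lambda_a(z)\big)+\frac\beta2\big(1-\|\bm p\|^2\big)+\beta\Big(\sum_aa^2p_a-\bar p^{\,2}\Big)\Big\}.
\end{equation}
The two domains are $g_1=G-\beta\Lambda_1$ and $g_2=G-\beta\Lambda_M$. The validation loss is still $\fV$, and the set of good models is $\cS'=\cS\times\{z=a^*\}$.

As a maximum of convex functions, $G$ is convex, and so are $g_1$ and $g_2$. Taking $\bm p$ to be a vertex gives
\begin{equation}\label{eq:Glow}
G\ge f_a+\beta\Lambda_a\qquad\text{for every }a\in[M].
\end{equation}
In particular, $g_1,g_2\ge0$.

\smallskip\noindent\textbf{Step 1: Smoothness.} Let $\bm p$ be the maximizer at $(\bx,z)$. The objective in \eqref{eq:G} is a concave quadratic in $\bm p$. Its value at any feasible $\bm p+\bm e$ is therefore at most $G(\bx,z)-\frac\beta2\|\bm e\|^2-\beta\bar e^{\,2}$.

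Now move to $(\bx+\bm h,z+s)$, and put $D_a=f_a(\bx+\bm h)-f_a(\bx)$. The objective changes by $\sum_a(p_a+e_a)(D_a+6\beta as)$. We have
\[
\sum_ae_aD_a-\frac\beta2\|\bm e\|^2\le\frac1{2\beta}\sum_aD_a^2,\qquad 6\beta\bar es-\beta\bar e^{\,2}\le9\beta s^2 .
\]
By (P1), and since $8M/n+M(1+256M^2)/(\beta n)\le13M/n\le1$, it follows that
\[
G(\bx+\bm h,z+s)\le G(\bx,z)+\Big\langle\sum_ap_a\nabla f_a(\bx),\bm h\Big\rangle+6\beta\bar ps+\tfrac12\big(\|\bm h\|_\nu^2+18\beta s^2\big).
\]
A convex function with such a bound at every point is differentiable and $1$-smooth in the mass norm. The same holds for $g_1$ and $g_2$, and
\begin{equation}\label{eq:sim}
\nabla_{\bx}\,g_1=\nabla_{\bx}\,g_2=\sum_ap_a\nabla f_a(\bx).
\end{equation}

\smallskip\noindent\textbf{Step 2: On $\cS'$, \eqref{eq:Glow} is an equality for $a=a^*$.} Take any $\bm p\in\bm{\Delta}^M$ and let $E=\sum_ap_a(a-a^*)^2$, so that $E\ge1-p_{a^*}$. On $\cS'$,
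\begin{gather*}
\sum_ap_af_a-f_{a^*}\le\beta E,\qquad\sum_ap_a\Lambda_a-\Lambda_{a^*}=-3E,\\
\tfrac12(1-\|\bm p\|^2)\le1-p_{a^*}\le E,\qquad\sum_aa^2p_a-\bar p^{\,2}\le E,
\end{gather*}
where the first bound uses (P3). Hence the objective in \eqref{eq:G} is at most $f_{a^*}+\beta\Lambda_{a^*}$.

\smallskip\noindent\textbf{Step 3: Assumption~\ref{a2}.} The squared distance from the starting point to $\cS'$ is at most
\[
40n+18\beta M^2=40n+1044M^4\le B .
\]
By Step 2, on $\cS'$ we have $g_i\le\beta+3\beta(M-1)^2\le174M^4\le B$.

Let $\bw^*=(1-\omega,\omega)$ with $\omega=(a^*-1)/(M-1)$. The affine function $(1-\omega)\Lambda_1+\omega\Lambda_M$ has slope $6a^*$. So, up to a constant, the loss of this mixture is $G-\beta\Lambda_{a^*}$. By \eqref{eq:Glow} and Step 2, this function is at least $f_{a^*}$, with equality on $\cS'$. Condition (c) now follows from (P4).

\smallskip\noindent\textbf{Step 4: The mixer fails.} Run the mixer on the two domains built from the null system. By \eqref{eq:sim}, every real or lookahead step moves $\bx$ as a step of the $M$-domain null system, with some weights $\bm p$. Lemma~\ref{lem:open} therefore applies. Some fixed $a^*$ is never open, with probability at least $1-k/M=1/2$.

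On this event, as in Appendix~\ref{app:vertex}, the functions $f_a$ of the null system and of system $a^*$ coincide near every reachable point. The same holds for $g_1$ and $g_2$, which are fixed functions of $(f_1,\dots,f_M,z)$. So the two runs agree, and on system $a^*$ we get $\Err=\epsilon=LR^2/(301n)$. Here $n=T+64\lceil\log_2N\rceil^4$, and the dimension is $Mk+3$.

For Remark~\ref{rem:ball}, a Euclidean displacement of length at most $R/25$ has squared mass norm at most $B/625<n/2$. It changes any two coordinates of $\bx$ by less than $1$ in total. At each iterate, some entry in the first summand of $f_{a^*}$ exceeds $c_{a^*}$ by more than $2$. Hence $c_{a^*}$ is negligible on the whole ball, and the two systems coincide there too. \qed

\begin{lemma}[\textbf{Few domains can be tested}]\label{lem:open}
In any run of the null system, at most $k$ indices are open at some time $t\le N$.
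\end{lemma}
\begin{proof}
By Fact~\ref{fact}, a step lowers a coordinate by at most the reciprocal of its mass, and does so only if the coordinate is positive. In particular, $y_{b,j}\ge-1$ at all times.

Suppose that distinct indices $a_1,\dots,a_{k+1}$ are open at times $t_1\le\dots\le t_{k+1}$. We show by induction that $t_j>nq^{j-1}$. For $j=1$, the coordinate $x$ must fall from $6$ to $4$, so $t_1\ge2n$.

Assume the claim for some $j\le k$, and consider the $nq^{j-1}$ steps that end at time $t_j$. Suppose that $y_{b,j}\le6$ for all $b$ throughout this window, endpoints included. Then each $f_a$ has partial derivative $-\rho$ in $y_{a,j}$. Its partial derivatives in $(y_{b,j})_{b\ne a}$ sum to at most $1$. Whatever the weights, $\sum_by_{b,j}$ increases over the window by at least
\[
nq^{j-1}\cdot\frac{\rho-1}{nq^j}=8M-\frac1q>7M .
\]
This is impossible, since the sum stays in $[-M,6M]$.

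So some $y_{b,j}$ exceeds $6$ during the window, and it exceeds $6-1/q>5$ at time $t_j$. Because $a_j$ is open at that time, $b=a_j$. Because $a_{j+1}\ne a_j$ is open at time $t_{j+1}$, this coordinate must have fallen to at most $4$ by then. That takes more than $nq^j$ steps, which completes the induction. In particular, $t_{k+1}>nq^k\ge N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:val}}
\textbf{The instances for (a).} Let $q=\lceil N^{1/m}\rceil$ and $n_j=8m(T+q)q^{j-1}$ for $j\in[m]$. Then $n_m>N$. Let $b_j=8m-4j$ for $0\le j\le m$. The coordinates are $y_0,\dots,y_{m-1}$, and $y_j$ has mass $2mn_{j+1}$. Initially $y_0=b_0$ and the others are zero. With $P_j(y)=2mqb_j\,H(8m-y)$, define $m$ \emph{roles}:
\[
f_j=H(y_0,\dots,y_{j-1})+P_j(y_j)\quad(1\le j<m),\qquad f_m=\fV=H(y_0,\dots,y_{m-1}).
\]
An instance is a bijective assignment of roles to domains.

Take $\cS=\{\bm0\}$ and $B=128m^3n_1$, which is the squared initial distance. Relative to the mass of $y_j$, the function $P_j$ has smoothness constant $b_j/n_j\le1$. Also $f_j(\bm0)\le128m^3q\le B$. Condition (c) holds with equality for role $m$. So every assignment is an instance.

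By Fact~\ref{fact}, the dynamics obey two rules.
\begin{itemize}
\item[(R1)] For $j\ge1$, only role $j$ raises $y_j$. It does so by at most $b_j/n_j$ per unit of weight, and by exactly this amount while $y_j\le8m-2$.
\item[(R2)] Only roles $j,\dots,m$ lower $y_{j-1}$, by at most $1/(2mn_j)$ per unit of weight.
\end{itemize}

\noindent\textbf{Assigning the roles.} Fix a deterministic mixer and put $t_0=0$. Suppose that roles $1,\dots,j-1$ have been assigned, and consider any completion of the assignment. Let $t_j$ be the first time $t\le N$ at which a still unassigned domain $i$ has cumulative weight $\sum_{s<t}w_s^{(i)}\ge n_j$. Put $t_j=N+1$ if there is no such time. Then $t_j\ge t_{j-1}$, and $t_m=N+1$.

We prove the following statements by induction on $j$.
\begin{enumerate}
\item[(I1)] At every point reachable at a time $t\in[t_{j-1},t_j)$, we have $y_{j-1}\ge b_j+3$, and $y_l\le b_j+1$ for all $l\ge j$.
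\item[(I2)] The weights chosen before time $t_j$, and $t_j$ itself, do not depend on the completion.
\item[(I3)] If $t_j\le N$, assign role $j$ to a domain that reaches the threshold at time $t_j$. Then $y_j\ge b_j$ at that time, for every further completion.
\end{enumerate}

\emph{Proof of (I1).} At time $t_{j-1}$ we have $y_{j-1}\ge b_{j-1}=b_j+4$, by the initialization or by (I3) for $j-1$. Up to the point in question, each of the roles $j,\dots,m$ has received weight at most $n_j+T$. Together they have received at most $mn_j+T\le2mn_j$. By (R2), $y_{j-1}$ has fallen by at most $1$. By (R1), for $l\ge j$,
\[
y_l\le\frac{b_l}{n_l}(n_j+T)\le b_j+\frac{8mT}{n_1}\le b_j+1 .
\]

\emph{Proof of (I2).} Consider any point reachable before time $t_j$. By (I1) for the indices up to $j$, the entries $y_j,\dots,y_{m-1}$ are negligible near this point in every term $H(y_0,\dots,y_l)$ that contains them. There, $\fV$ and the first summand of every unassigned domain all equal $H(y_0,\dots,y_{j-1})$. The second summands of the unassigned domains do not involve $y_0,\dots,y_{j-1}$. So the evolution of these coordinates, and with it the validation feedback, is the same for all completions. By induction on time, so are the chosen weights.

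\emph{Proof of (I3).} Before time $t_j$, the entry $y_j$ is negligible and $y_j\le b_j+1\le8m-2$. It is therefore never lowered. By (R1), at time $t_j$ it equals $b_j/n_j$ times the cumulative weight of role $j$, which is at least $n_j$.

\smallskip
Stop at the first $j$ with $t_j=N+1$, and complete the assignment arbitrarily. By (I1), at every time $t\le N$ some coordinate is at least $b_m+3=4m+3$. By Fact~\ref{fact}, $\fV\ge4m$ throughout the run. Thus
\[
\Err\ge\frac{4mLR^2}{B}=\frac{LR^2}{256\,m^3(T+q)}\ge\frac{LR^2}{512\,m^3(T+N^{1/m})}.
\]

\noindent\textbf{The instances for (b).} Give every domain $i$ its own copies $y_{i,1},\dots,y_{i,m-1}$ of $y_1,\dots,y_{m-1}$, with the same masses and starting values. Let $y_j$ now denote the $j$th coordinate owned by the domain with role $j$. A domain $i$ with role $j\in[m]$ has loss
\[
H(y_0,\dots,y_{j-1})+\sum_{l=1}^{m-1}P_l(y_{i,l}),
\]
and $\fV=H(y_0,\dots,y_{m-1})$ as before. No coordinate owned by role $m$ appears in $\fV$.

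Let $\cS$ be the box with $y_0=\dots=y_{m-1}=0$ and all other copies in $[0,8m]$. The summands of each loss still use disjoint coordinates, so smoothness is unchanged. The initial distance is also unchanged. On $\cS$ the losses are at most $128m^4q\le B$. Condition (c) holds for role $m$, because clipping to $[0,8m]$ does not increase $P_l$.

Rules (R1) and (R2) still hold, so the proofs of (I1) and (I3) are the same. For (I2), near every point reachable before time $t_j$, we have $\fV=H(y_0,\dots,y_{j-1})$. There, each unassigned domain $i$ has loss $H(y_0,\dots,y_{j-1})+\sum_lP_l(y_{i,l})$. These functions, and the losses of the assigned domains, are determined by the roles already assigned. So all observed germs are independent of the completion, and (I2) holds for every deterministic horizon-$T$ mixer. The same bound on $\Err$ follows.

\smallskip\noindent\textbf{Randomized mixers.} For every value of the random bits, at least one of the $m!$ assignments forces the bound. Hence some fixed assignment forces it with probability at least $1/m!$. \qed

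\end{document}
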